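# A square-root law for hypervolume-based column-and-constraint generation on random selection instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kager and Thielen maximize the worst-case hypervolume of bi-objective two-stage robust problems by column-and-constraint generation, and report that very few scenarios enter the master problem. We determine how few are possible on their random selection instances, without the rounding of weights to nonnegative integers and with a fixed fraction $\rho\in[0.15,1)$ of the items to be selected. The number $N$ of scenarios tends to infinity, the target gap $\varepsilon$ tends to zero, and the number of items grows sufficiently fast. With high probability, the smallest scenario subset that certifies the gap has $(c_0+o(1))\sqrt N$ elements if $\varepsilon\sqrt N\to0$, and $(A+o(1))/\varepsilon$ elements if $\varepsilon\sqrt N\to\infty$. Here $c_0,A>0$ are constants, and an explicit curve joins the two regimes. For $\varepsilon>0$ and a sufficiently fine discretization, we also determine the iteration count of their algorithm to first order. It is at most three times the minimum, and asymptotically optimal in the first regime.

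## 1 Introduction

In two-stage robust optimization, a first-stage decision is taken before a scenario is known and is completed afterwards. Column-and-constraint generation (C&CG) [2] solves a *master problem* over a subset $D$ of the scenario set $S$. It enlarges $D$ until the bound from the master problem is close to the worst-case value of the current decision. The method pays off when $D$ stays small.

With two objectives, each scenario yields a nondominated set. Kager and Thielen [1] evaluate this set by its hypervolume and linearize the master problem by cutting the objective space into slabs. On random selection instances with 128 scenarios and target gaps of 5% and 10%, their algorithm uses 3.8 scenarios on average and at most 14. Their analysis gives only the bound $|D|\le|S|$. This leaves open how the count grows, and whether another way of choosing scenarios could reduce it substantially.

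We answer both questions asymptotically for the unrounded version of their instance generator. Section 2 defines the setting, Section 3 contains the analysis, and Section 4 concludes.

**Contributions.** Let $n$ be the number of items, $N=|S|$, and $\varepsilon$ the target gap. We assume that a fixed fraction $\rho\in[0.15,1)$ of the items is selected, that $\kappa=\min\{1/\varepsilon,\sqrt N\}\to\infty$, and that $\kappa^3\log^2(nN)=o(n)$. We prove:

- A lower bound, sharp to first order, on the size of every scenario subset that certifies the gap. It has order $\kappa$ and holds even with exact hypervolumes and a subset chosen in hindsight.
- A first-order formula for the iteration count of the algorithm in [1], provided that its slab width and evaluation step are $o(\varepsilon n)$.
- Under the same conditions, a bound of three on the ratio of these two numbers. The ratio tends to one if $\varepsilon\sqrt N\to0$ and to two if $\varepsilon\sqrt N\to\infty$.

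### 1.1 Related literature

Two-stage robust selection is studied in [3]. That C&CG often needs only a handful of scenarios is a common empirical observation; see [4]. Goerigk and Kurtz [5] study how to recognize the most relevant scenarios, and Goerigk and Khosravi [6] study scenario reduction with approximation guarantees. Dey, Molinaro and Xu [7] give an average-case analysis of branch-and-price for two-stage stochastic packing. We are not aware of an earlier average-case determination of the scenario count of C&CG for two-stage selection, with one objective or two.

Our proof treats the master problem as an estimator that overfits its scenarios. Such in-sample optimism is classical in stochastic programming [8], and is analyzed for large weakly coupled problems in [9]. The equality of optimism and out-of-sample loss, which causes our factor two, also underlies Akaike's criterion [10]. Our stability argument uses a margin condition in the sense of Mammen and Tsybakov [11]. The work here lies in carrying these ideas over to a worst case of hypervolumes, uniformly over adaptively chosen scenario subsets.

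## 2 Fundamentals

### 2.1 Random selection instances

There are $n$ items, of which $p=\lfloor\rho n\rfloor$ must be selected, and $S=\{1,\dots,N\}$. Item $i$ has first-stage weights $a_i\in\mathbb R^2$ and second-stage weights $b_i^s\in\mathbb R^2$. A decision $x\in\{0,1\}^n$ is completed by any $y\in\{0,1\}^n$ with $x+y\le1$ and $|x|+|y|=p$. This gives the point $\sum_i(x_ia_i+y_ib_i^s)$, whose coordinates are both minimized.

The *hypervolume* $\mathrm{HV}^s(x)$ is the area of the set of all $q\le p^{\rm ref}$ that lie coordinatewise above one of these points. It is zero if $|x|>p$.

The following random quantities are independent:

- the coordinates of each $a_i$, with law $\mathcal N(60,20^2)$ conditioned on $[20,100]$;
- multipliers $m_s$, with law $\mathcal N(1,0.1^2)$ conditioned on $[0.8,1.2]$;
- standard normal vectors $\xi_i^s\in\mathbb R^2$.

We set $b_i^s=m_sa_i+20\xi_i^s$. This is the generator of [1, Section 4.1.3] without rounding to nonnegative integers. We call $\Delta_s=1.2-m_s$ the *deficit* of $s$. The density of $a_i$ is denoted by $\pi$, and the density of $m_s$ at $1.2$ by $\pi_0$.

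The reference point $p^{\rm ref}$ is either of the two used in [1], rounded up to an integer vector. The *dystopian point* is the coordinatewise maximum of all feasible points, over all $x$ and $s$. The *smallest ND-including point* is the same maximum over the points that are nondominated for their $x$ and $s$. In both cases, every nondominated point is at most $p^{\rm ref}$.

**Assumption 1.** The number $\rho\in[0.15,1)$ is fixed. As $n\to\infty$, the parameters $N=N(n)$ and $\varepsilon=\varepsilon(n)\ge0$ satisfy
$$\kappa:=\min\{1/\varepsilon,\sqrt N\}\to\infty,\qquad \kappa^3\log^2(nN)=o(n).$$

This assumption holds throughout. "Whp" means with probability tending to one, and $c,C$ are positive constants that may change from line to line.

**Lemma 2.1.** *There is a deterministic $r\in\mathbb R^2$, depending only on $\rho$ and the type of reference point, such that $p^{\rm ref}/n=r+o(1/\kappa)$ whp.*

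The proof is in Appendix B.

### 2.2 Scenario subsets and the slab decomposition algorithm

A nonempty set $D\subseteq S$ *certifies the gap* if
$$\max_x\min_{s\in D}\mathrm{HV}^s(x)\le(1+\varepsilon)\max_x\min_{s\in S}\mathrm{HV}^s(x).$$
Let $k_{\min}$ be the least size of such a set. Any method that obtains its upper bound by restricting the problem to a subset of $S$ needs at least $k_{\min}$ scenarios.

Algorithm 2 of [1] has a slab width $w$ and an evaluation step $\delta$. It requires nonnegative objectives, so we run it after adding $20n$ to both objectives and to the reference point. Whp this makes all objective values nonnegative, and it changes no hypervolume. We use the following facts from [1, Lemmas 2.4, 3.1, 3.2, 3.4, Proposition 3.3 and Section 3.4].

The master problem returns a maximizer $\tilde x$ of $\min_{s\in D}\mathrm{AA}^s(x)$, with value $\tilde z$, where $\mathrm{AA}^s$ is the slab approximation. The evaluation step computes values $\mathrm{HV}^s_{\rm LB}$ and $\mathrm{AA}^s_{\rm LB}$ at $\tilde x$. With $p^{\rm ref}$ translated,
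$$\begin{gathered}\mathrm{AA}^s\le\mathrm{HV}^s\le\mathrm{AA}^s+\mathrm{EM}_{\max},\qquad \mathrm{EM}_{\max}\le wp_2^{\rm ref},\\ \mathrm{HV}^s-\delta p^{\rm ref}_2\le\mathrm{HV}^s_{\rm LB}\le\mathrm{HV}^s,\qquad \mathrm{AA}^s_{\rm LB}\le\mathrm{HV}^s_{\rm LB}.\end{gathered}\tag{1}$$

When the optimal value is positive, the algorithm stops exactly if $\tilde z+\mathrm{EM}_{\max}\le(1+\varepsilon)\min_{s\in S}\mathrm{HV}^s_{\rm LB}$. Otherwise, among the $s\notin D$ with $\mathrm{AA}^s_{\rm LB}<\tilde z$, it adds one with least $\mathrm{HV}^s_{\rm LB}$. If there is none, it reduces $w$.

We start from any single scenario and assume that $\tilde x$ is a deterministic function of the data of the master problem. Let $k_{\rm alg}$ be the final size of $D$. By (1), $k_{\rm alg}\ge k_{\min}$.

### 2.3 Areas and averages

For $\theta\in[0,1]$, write $\lambda=(\theta,1-\theta)$. A compact convex set in $\mathbb R^2_{\ge0}$ that is closed downwards in this quadrant has the *support function* $h(\theta)=\max_q\lambda\cdot q$. Let $\sigma_h$ be the measure $h''$ on $(0,1)$, together with masses $h(0)+h'(0)$ at $0$ and $h(1)-h'(1)$ at $1$. For Lipschitz $\psi$, put
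$$Q(\psi)=\tfrac12\Big(\psi(0)^2+\psi(1)^2-\int_0^1\psi'(\theta)^2\,d\theta\Big).$$

**Lemma 2.2.** *The measure $\sigma_h$ is nonnegative, and the set has area $Q(h)$. If $h^*$ is another such support function with $Q^*=Q(h^*)>0$, and $\nu=\sigma_{h^*}/Q^*$, then*
$$\frac{Q(h)}{Q^*}=1+\int(h-h^*)\,d\nu+\frac{Q(h-h^*)}{Q^*},\qquad \log\frac{Q(h)}{Q^*}\le\int(h-h^*)\,d\nu.$$

*Proof.* The maximizer $q(\theta)$ satisfies $h'=q_1-q_2$ and $dq=(1-\theta,-\theta)\,dh'$. The two masses are the lengths of the top and right edges. Hence $\frac12\int h\,d\sigma_{h^*}$ is the mixed area of the two sets, as the sides on the axes contribute nothing. Integration by parts gives
$$\int\psi\,d\sigma_h=\psi(0)h(0)+\psi(1)h(1)-\int\psi'h'\,d\theta.$$
This proves the area formula and the identity. By Minkowski's inequality [12], the squared mixed area is at least the product of the areas. Thus $\sqrt{Q(h)/Q^*}\le1+\frac12\int(h-h^*)\,d\nu$, and we take logarithms. ∎

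We also use a standard consequence of symmetrization, Dudley's entropy bound and the bounded differences inequality [13, 14]. Let $X_i$ be independent, let $|F|\le1$, and let $\mathcal H$ be a class of sets of bounded VC dimension. For fixed weights $\mu_i$, with probability at least $1-e^{-t}$,
$$\sup_{H\in\mathcal H}\Big|\sum_i\mu_i\big((F1_H)(X_i)-\mathbb E(F1_H)(X_i)\big)\Big|\le C\|\mu\|\sqrt{1+t}.\tag{2}$$
Here and below, $\|\cdot\|$ is the Euclidean norm.

Write $\hat{\mathbb E}$ for the average over the $n$ items. We apply (2) with $\mu_i=1/n$ to functions of size $O(1+\max_s\|\xi_i^s\|)$, truncated at $O(\sqrt{\log(nN)})$. Assumption 1 then gives the following statement.

> **(U)** Whp, any $e^{O(\kappa\log(nN))}$ prescribed families of such averages are uniformly within $o(1/\kappa)$ of their expectations.

In (U) we condition on the multipliers. We may also condition on all $a_i$ and on the noise of some scenarios. The union bound covers all sets $D$ of size $O(\kappa)$, all pairs of scenarios, and the $O(n^2)$ values of $p^{\rm ref}$ allowed by Lemma 2.1.

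## 3 Analysis

A master problem with $k$ scenarios adapts to their noise, which inflates its value by a relative amount of order $1/k$. Additional scenarios reduce this effect. However, the $k$-th most expensive scenario is easier than the first by an amount of order $k/N$. The two effects balance at $k\asymp\sqrt N$.

Section 3.1 states the result. Section 3.2 introduces a limit problem and linearizes the hypervolume at its optimum. Section 3.3 analyzes the master problem, and Section 3.4 completes the proof.

### 3.1 Main result

**Theorem 3.1.** *There are constants $A,c_0>0$, depending only on $\rho$ and the type of reference point, such that the following holds under Assumption 1. Let $k_0=c_0\sqrt N$. For $0<k\le k_0$ and $u=k/k_0$, define the decreasing functions*
$$g_{\min}(k)=\frac Ak(1-u)^3\Big(1+\frac u3\Big),\qquad g_{\rm alg}(k)=\frac{2A}k(1-u^2).$$

*(a) Whp, $k_{\min}=(1+o(1))\,g_{\min}^{-1}(\varepsilon)$.*

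*(b) Suppose that $\varepsilon>0$ and that the initial $w$ and $\delta$ are deterministic with $w+\delta=o(\varepsilon n)$. Whp, the algorithm never reduces $w$ and stops after $k_{\rm alg}=(1+o(1))\,g_{\rm alg}^{-1}(\varepsilon)$ iterations.*

### 3.2 Limit problem and linearization

Consider a generic item with weights $a$ and $b=1.2a+20\xi$. A *policy* is a measurable function $x=x(a)\in[0,1]$ with $\mathbb Ex\le\rho$. Define
$$M_x(\theta,\tau)=\mathbb E\big[x+(1-x)1_{\{\lambda\cdot b\le\tau\}}\big],\qquad T_x(\theta,\tau)=\mathbb E\big[xa+(1-x)b1_{\{\lambda\cdot b\le\tau\}}\big].$$
The Gaussian noise makes both functions smooth, with $\partial_\tau M_x>0$.

If $\mathbb Ex<\rho$, let $\tau_x(\theta)$ solve $M_x=\rho$, and set $P_x(\theta)=T_x(\theta,\tau_x(\theta))$. If $\mathbb Ex=\rho$, set $P_x=\mathbb E[xa]$. The point $P_x(\theta)$ minimizes the $\lambda$-weighted sum over all points $\mathbb E[xa+yb]$ with $0\le y\le1-x$ and $\mathbb E[x+y]=\rho$.

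Put $h_x=\lambda\cdot(r-P_x)$. For $\mathbb Ex<\rho$, dualizing the cardinality constraint gives
$$h_x(\theta)=\min_\tau\Big\{\lambda\cdot r+(1-\rho)\tau-\mathbb E\big[x\,\lambda\cdot a+(1-x)\min\{\lambda\cdot b,\tau\}\big]\Big\},\tag{3}$$
with minimizer $\tau_x(\theta)$.

**Lemma 3.2.** *We have $P_x(\theta)\le r$, strictly in both coordinates if $\mathbb Ex<\rho$. The area $Q(h_x)$ attains a maximum $Q^*>0$. Its maximum $Q_0$ over policies with $\mathbb Ex=\rho$ satisfies $Q_0<Q^*$.*

*Proof.* Let $\mathbb Ex<\rho$ and $0<\theta<1$. In a finite instance, select item $i$ in the first stage with probability $x(a_i)$. Complete this decision optimally for the weighted sum in the scenario with the largest multiplier. Then transfer to the first stage all items of the completion with $a_{i,1}>b^s_{i,1}$.

The rest of the completion remains optimal. The resulting point is therefore nondominated for the new decision, and is at most $p^{\rm ref}$. The law of large numbers gives
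$$P_x(\theta)_1+\mathbb E\big[(1-x)(a_1-b_1)^+1_{\{\lambda\cdot b\le\tau_x(\theta)\}}\big]\le r_1.$$
This extends to $\theta\in[0,1]$ by continuity, and the expectation is positive. The second coordinate is symmetric. Policies with $\mathbb Ex=\rho$ are limits of the policies $(1-t)x$.

The set of policies is weak-* compact. For each $\theta$, the map $x\mapsto P_x(\theta)$ is bounded and weak-* continuous. At $\mathbb Ex<\rho$, this follows from strict monotonicity of $M_x$. At $\mathbb Ex=\rho$, it follows because the second-stage mass tends to zero. Since $h_x'=(r-P_x)_1-(r-P_x)_2$, the area is continuous, and both maxima are attained.

Finally, let $\mathbb Ex=\rho$. For small $t>0$, the policy $(1-t)x$ can be completed using only items with $b\le0$. This gives a point that is at most $(1-t)P_x$, and hence a strictly larger area. ∎

Fix a maximizer $x^*$, write $\tau^*,P^*,h^*,M^*,T^*$ for its associated functions, and let $\nu=\sigma_{h^*}/Q^*$. Define on $\mathbb R^2$
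$$\ell(a)=\int\lambda\cdot a\,d\nu,\qquad \varphi(b)=\int\min\{\lambda\cdot b,\tau^*(\theta)\}\,d\nu,\qquad G(a)=\mathbb E\varphi(1.2a+20\xi)-\ell(a).$$
Thus $G(a)$ is the marginal benefit of selecting an item in the first stage.

**Lemma 3.3.** *The function $G$ is smooth and strictly concave, and takes both signs on $(20,100)^2$. Moreover, $x^*=1_{\{G>0\}}$ almost everywhere.*

*Proof.* Since $h^*$ is smooth, $\nu$ has no atom in $(0,1)$. Also, $\int\theta\,d\nu=h^*(0)/Q^*$ and $\int(1-\theta)\,d\nu=h^*(1)/Q^*$ are positive. So $\nu$ is not concentrated at one point. The Hessian of $G$ is a $\nu$-integral of strictly negative multiples of $\lambda\lambda^\top$, and is therefore negative definite. In particular, $\{G=0\}$ is a null set.

For any measurable $x$ with values in $[0,1]$, the function $x^*+t(x-x^*)$ is a policy for small $t\ge0$. Its support function is smooth in $(t,\theta)$. By (3) and Lemma 2.2, the derivative of its logarithmic area at $t=0$ is $\mathbb E[(x-x^*)G]$. Optimality gives $x^*=1_{\{G>0\}}$. As $\mathbb Ex^*<1$, the function $G$ is negative somewhere in the square.

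Suppose that $x^*=0$. Then $\tau^*(\theta)$ is the $\rho$-quantile of $\lambda\cdot b$. The density $\pi$ is at most $1.1$ times the unconditioned normal density. Under the latter, $\lambda\cdot b$ is normal with mean $72$ and variance at most $976$. Hence $\mathbb P(\lambda\cdot b\le36)<0.14$, so $\tau^*\ge36$.

At $a=(20,20)$, we then have
$$\mathbb E\min\{\lambda\cdot b,\tau^*\}\ge24-\mathbb E(20\xi_1-12)^+>20.6>\lambda\cdot a.$$
Thus $G>0$ near this corner, contradicting $x^*=0$. ∎

Let $v(a)=\operatorname{Var}\varphi(1.2a+20\xi)$. The constants of Theorem 3.1 are given by
$$A=\frac12\int_{\{G=0\}}\frac{v\,\pi}{\|\nabla G\|},\qquad B=\mathbb E\big[(1-x^*)\,a\cdot\nabla\varphi(b)\big],\qquad c_0=2\sqrt{A\pi_0/B},\tag{4}$$
where the first integral is with respect to arc length. They are finite and positive by Lemma 3.3.

We now return to finite instances. For each item, put
$$\zeta_s=\varphi(1.2a+20\xi^s)-\ell(a)-G(a),\qquad R_s=\varphi(1.2a+20\xi^s)-\varphi(b^s).$$
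Then $\mathbb E[\zeta_s\mid a]=0$ and $0\le R_s\le C\Delta_s$. For $x\in\{0,1\}^n$, define
$$H_s(x)=\log\frac{\mathrm{HV}^s(x)}{n^2Q^*},\qquad L_s(x)=\hat{\mathbb E}\big[x(G+\zeta_s)+(1-x)R_s\big]-\mathbb EG^+.$$
Let $\hat M,\hat T$ be defined like $M_x,T_x$, with $\hat{\mathbb E}$ and $b^s$ in place of $\mathbb E$ and $b$. Set
$$\operatorname{disc}_s(x)=\sup_{\theta,\tau}\big(|\hat M-M^*|+\|\hat T-T^*\|\big).$$

Fix a constant $K$, on which all further constants may depend. The *capped scenario* $\bar s$ has the noise of $s$ and the deficit $\Delta_{\bar s}=\min\{\Delta_s,K/\kappa\}$. Its weights are at least those of $s$, so $H_s\ge H_{\bar s}$.

**Lemma 3.4.** *Whp, uniformly over $s\in S$ and $x\in\{0,1\}^n$:*

*(a) $H_s(x)\le L_s(x)+o(1/\kappa)$.*

*(b) If $\operatorname{disc}_{\bar s}(x)\le c$, then $H_{\bar s}(x)\ge L_{\bar s}(x)-C\operatorname{disc}_{\bar s}(x)^2-o(1/\kappa)$.*

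*Proof.* We may assume $|x|\le p$. In (b), letting $\tau\to-\infty$ even gives $|x|<p$. Let $h(\theta)$ be the maximum of $\lambda\cdot(p^{\rm ref}-q)/n$ over the feasible points $q$. As in (3), $h(\theta)=\min_\tau U(\theta,\tau)$, where
$$U(\theta,\tau)=\lambda\cdot p^{\rm ref}/n+(1-p/n)\tau-\hat{\mathbb E}\big[x\,\lambda\cdot a+(1-x)\min\{\lambda\cdot b^s,\tau\}\big].$$
Substitute $\varphi(b^s)=\ell+G+\zeta_s-R_s$. Lemma 2.1 and (U) give
$$\begin{aligned}\int\big(U(\theta,\tau^*)-h^*\big)\,d\nu&=L_s(x)+\mathbb E[\ell+G]-\hat{\mathbb E}[\ell+G+\zeta_s]+o(1/\kappa)\\&=L_s(x)+o(1/\kappa).\end{aligned}\tag{5}$$
All nondominated points are at most $p^{\rm ref}$, so convexifying the dominated region gives $\mathrm{HV}^s(x)\le n^2Q(h)$. The inequality in Lemma 2.2 proves (a).

For (b), work in $\bar s$, where (5) also holds, and let $d=\operatorname{disc}_{\bar s}(x)+1/\kappa$. The function $U$ is convex in $\tau$, with right derivative $\hat M-p/n$. Since $\partial_\tau M^*\ge c$ near $\tau^*$, its minimizers lie within $Cd$ of $\tau^*$. Therefore $0\le U(\theta,\tau^*)-h(\theta)\le Cd^2$.

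For all but finitely many $\theta$, the optimal point divided by $n$ is a value of $\hat T$ at such a minimizer. It lies within $Cd$ of $P^*(\theta)$, and hence below $p^{\rm ref}/n$ by Lemma 3.2. Thus $h-h^*$ and its derivative are $O(d)$. The identity in Lemma 2.2 and (5) yield
$$\log(Q(h)/Q^*)\ge L_{\bar s}(x)-Cd^2-o(1/\kappa).$$

As $\theta$ increases, the optimal completions can be traversed by exchanging one item at a time. Consecutive points differ by $O(\sqrt{\log(nN)})$, and each coordinate varies monotonically over a range of $O(n)$. The triangles between the resulting staircase and its convex hull have total area $O(n\sqrt{\log(nN)})=o(n^2/\kappa)$. This proves (b). ∎

### 3.3 The master problem

Let $\mu\in\mathbb R^S$ satisfy
$$0\le\mu_s\le K/\kappa,\qquad\sum_s\mu_s\le1.\tag{6}$$
For each item, put $Z=\sum_s\mu_s\zeta_s$ and $x^\mu=1_{\{G+Z>0\}}$. This decision is adapted to the noise of the scenarios in the support of $\mu$. The next lemma concerns one generic item and is proved in Appendix A.

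**Lemma 3.5.** *Uniformly over $\mu$ satisfying (6), $s\in S$ and $t>0$:*

*(a) $\mathbb P(|G+Z|\le t)\le Ct+o(1/\kappa)$ and $\mathbb E|x^\mu-x^*|=o(1)$.*

*(b) $\mathbb E[(x^\mu-x^*)G]=-A\|\mu\|^2+o(1/\kappa)$.*

*(c) $\mathbb E[x^\mu\zeta_s]=2A\mu_s+o(1/\kappa)$.*

*(d) $\mathbb E[(x^\mu-x^*)\psi(a,\xi^s)]=o(\kappa^{-1/2})$, uniformly over functions with $|\psi|\le C(1+\|\xi^s\|)$ for which $\mathbb E[\psi\mid a]$ is $C$-Lipschitz.*

*(e) $\mathbb E\big[|G|\,1_{\{t/\sqrt\kappa<|G|<2|Z|\}}\big]\le C/(t^2\kappa)+o(1/\kappa)$.*

**Lemma 3.6.** *Let $\mu$ range over $e^{O(\kappa\log(nN))}$ vectors that satisfy (6) and depend only on the multipliers. Whp, for all these $\mu$ and all $s\in S$, we have $\operatorname{disc}_{\bar s}(x^\mu)=o(\kappa^{-1/2})$ and*
$$H_s(x^\mu)+o(1/\kappa)\ge L_{\bar s}(x^\mu)=2A\mu_s-A\|\mu\|^2+B\Delta_{\bar s}+o(1/\kappa).\tag{7}$$

*Proof.* By (U), we may replace averages by expectations. In $\hat M$ and $\hat T$, replacing $x^\mu$ by $x^*$ then costs $o(\kappa^{-1/2})$ by Lemma 3.5(d). The Lipschitz condition there holds by Gaussian smoothing. Changing the multiplier to $1.2$ costs a further $O(1/\kappa)$. This proves the first claim.

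Lemma 3.5(a) and a Taylor expansion in the multiplier give $\mathbb E[(1-x^\mu)R_{\bar s}]=B\Delta_{\bar s}+o(1/\kappa)$. Parts (b) and (c) of that lemma now give the equality in (7). The inequality follows from Lemma 3.4(b). ∎

Write $V(D)=\max_x\min_{s\in D}H_s(x)$. Taking $\mu=0$ in (7) shows that whp
$$V(D)\ge V(S)\ge-o(1/\kappa)\quad\text{for all }D.\tag{8}$$

Define $\Lambda(D)$, a probability vector $\mu^D$ supported in $D$, and $W(D)$ by
$$\sum_{s\in D}(\Lambda(D)-B\Delta_s)^+=2A,\qquad \mu^D_s=\frac{(\Lambda(D)-B\Delta_s)^+}{2A},\qquad W(D)=\Lambda(D)-A\|\mu^D\|^2.\tag{9}$$
Call $D$ *regular* if $|D|\le K\kappa$ and $\Lambda(D)\le\min\{2A,B\}K/\kappa$. In this case, $\mu^D$ satisfies (6), and $\bar s=s$ on its support.

Call decisions $\tilde x_D$ *admissible* if they satisfy two conditions:

- Each is a fixed function of the $a_i$, of the $b_i^s$ with $s\in D$, and of $p^{\rm ref}$.
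- Whp, $\min_{s\in D}H_s(\tilde x_D)\ge V(D)-o(1/\kappa)$ uniformly in $D$.

For each fixed value of $p^{\rm ref}$, such a function is independent of the noise outside $D$. By the union bound in (U), we may therefore treat $\tilde x_D$ as fixed when averaging over that noise.

**Proposition 3.7.** *Whp, uniformly over regular $D$:*

*(a) $V(D)=W(D)+o(1/\kappa)$.*

*(b) For admissible $\tilde x_D$ and $s\notin D$,*
$$H_s(\tilde x_D)\ge B\Delta_{\bar s}-A\|\mu^D\|^2-o(1/\kappa),$$
*with equality up to $o(1/\kappa)$ if $\Delta_s\le K/\kappa$.*

*Proof.* Let $\mu=\mu^D$. For $s\in D$, we have $2A\mu_s+B\Delta_{\bar s}\ge\Lambda(D)$, with equality if $\mu_s>0$. Thus (7) gives $V(D)\ge W(D)-o(1/\kappa)$ and $\sum_s\mu_sL_s(x^\mu)=W(D)+o(1/\kappa)$.

For any $x$, put $d=\hat{\mathbb E}|x-x^\mu|$ and $e=\hat{\mathbb E}\big[|G+Z|\,|x-x^\mu|\big]$. Split the items according to whether $|G+Z|\le t$. Lemma 3.5(a) and (U) give
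$$d\le Ct+e/t+o(1/\kappa)\quad\text{for all }t>0.\tag{10}$$
Since $\sum_s\mu_sR_s\le C/\kappa$, the definition of $L_s$ yields
$$\sum_s\mu_sL_s(x)\le\sum_s\mu_sL_s(x^\mu)-e+Cd/\kappa.$$
Use (10) with $t=\kappa^{-1/2}$, and then Lemma 3.4(a). This gives
$$\min_{s\in D}H_s(x)\le W(D)-e/2+o(1/\kappa),$$
which proves (a).

For $x=\tilde x_D$, the same inequality forces $e=o(1/\kappa)$. Optimizing $t$ in (10) gives $d=o(\kappa^{-1/2})$. If $|G|>2|G+Z|$, then $|G|<2|Z|$. Hence Lemma 3.5(e) gives, for every fixed $t$,
$$\hat{\mathbb E}\big[|G|\,|x-x^\mu|\big]\le2e+td/\sqrt\kappa+C/(t^2\kappa)+o(1/\kappa).$$
As $t$ is arbitrary, the left side is $o(1/\kappa)$.

Now let $s\notin D$, and apply (U) to the noise of $s$. We obtain
$$\hat{\mathbb E}[(x-x^\mu)\zeta_s]=o(1/\kappa),\qquad \operatorname{disc}_{\bar s}(x)\le\operatorname{disc}_{\bar s}(x^\mu)+Cd+o(1/\kappa).$$
Consequently, $L_{\bar s}(x)=L_{\bar s}(x^\mu)+o(1/\kappa)$ and $\operatorname{disc}_{\bar s}(x)=o(\kappa^{-1/2})$. Since $\mu_s=0$, part (b) follows from (7) and Lemma 3.4. ∎

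The first sets generated by the algorithm are too small to be regular. The next lemma controls which scenarios are added at every stage.

**Lemma 3.8.** *Whp, for all nonempty $D$ with $|D|\le K\kappa$, admissible $\tilde x_D$, and $s,s'\notin D$ with $\Delta_s\ge\Delta_{s'}$,*
$$\mathrm{HV}^s(\tilde x_D)\ge\mathrm{HV}^{s'}(\tilde x_D)+c(\Delta_s-\Delta_{s'})n^2-o(n^2/\kappa).$$

*Proof.* Write $x=\tilde x_D$.

*Step 1 (many items are deferred).* Suppose that $p-|x|\le\gamma n$, and extend $x$ to a first-stage decision $x'$ with $p$ items. By Cauchy–Schwarz, all feasible points for $x$ lie within $C\sqrt\gamma\,n$ of $n\hat{\mathbb E}[x'a]$.

The point $\hat{\mathbb E}[x'a]$ is within $o(1)$ of the convex set $\{\mathbb E[ya]:0\le y\le1,\ \mathbb Ey=\rho\}$. Indeed, the normalized sum of the $p$ largest values of a linear form in $a_i$ converges, uniformly over unit forms, to the support function of this set.

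Thus $\mathrm{HV}^j(x)\le(Q_0+C\sqrt\gamma+o(1))n^2$ for $j\in D$. For a small constant $\gamma$, this contradicts admissibility, (8) and $Q_0<Q^*$. Hence $p-|x|\ge cn$.

*Step 2 (the dominated region is wide).* At least $(1-\rho)n$ items are not in $x$. By (U), at least $cn$ of them have $b^{s'}_{i,1}\le0$. By Step 1, the completion minimizing the first objective contains at least $cn$ such items.

Transferring them to the first stage raises the first coordinate by at least $20cn$. As in Lemma 3.2, the new point is still at most $p^{\rm ref}$. So the dominated region for $x$ and $s'$ has width at least $cn$.

*Step 3 (comparison).* Let $F(m,\xi)$ be the hypervolume of $x$ for multiplier $m$ and noise $\xi\in\mathbb R^{2n}$, counting only points with both coordinates at least $-20n$. Whp this restriction is inactive for every $\xi^s$ and every $m\ge0.8$.

The function $F$ is $Cn^{3/2}$-Lipschitz in $\xi$. By Gaussian concentration [14], it deviates from its mean by more than $Cn^{3/2}t$ with probability at most $2e^{-t^2/2}$. A union bound as in (U) gives
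$$F(m_s,\xi^s)=F(m_s,\xi^{s'})+o(n^2/\kappa).$$
By Step 1, lowering the multiplier from $m_{s'}$ to $m_s$ lowers both coordinates of every feasible point by at least $c(\Delta_s-\Delta_{s'})n$. By Step 2, this adds at least $c(\Delta_s-\Delta_{s'})n^2$ to the area. ∎

### 3.4 Scenario and iteration counts

*Proof of Theorem 3.1.* By passing to subsequences, assume that $\varepsilon\sqrt N$ converges in $[0,\infty]$. Extend $g_{\min}$ and $g_{\rm alg}$ by zero beyond $k_0$. Let $g$ be either function, and let $\bar k\in(0,k_0]$ solve $g(\bar k)=\varepsilon$. Then $\bar k=\Theta(\kappa)$.

Fix a small $\eta>0$. The function $kg(k)$ is non-increasing, and $g((1-\eta)\bar k)\ge A\eta^3/\bar k$. Therefore
$$g(k)\ge\varepsilon+\Omega(1/\kappa)\ \text{ for }k\le(1-\eta)\bar k,\qquad g(k)\le\frac{\varepsilon}{1+\eta}\ \text{ for }k\ge(1+\eta)\bar k.\tag{11}$$
We consider sizes $k\in[\eta\kappa,\kappa/\eta]$ and take $K$ large in terms of $\eta$.

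*Step 1 (sets of expensive scenarios).* Put $\beta=B/(\pi_0N)=4A/k_0^2$. Call a set $D$ of size $k$ *leading* if, uniformly,

- its $j$-th smallest deficit is $\beta j/B+o(1/\kappa)$ for $j<k$, and
- the smallest deficit outside $D$ is $\beta k/B+o(1/\kappa)$.

Whp, the ordered deficits satisfy $\pi_0N\Delta_{(j)}=j+o(\kappa)$ for all $j\le K\kappa$. Since $\kappa^2\le N$, the set $S_k$ of the $k$ scenarios with smallest deficits is leading.

For a leading set, replace the sums in (9) by integrals over $j\in[0,k]$. With $u=\min\{k/k_0,1\}$, this gives
$$\Lambda(D)=\frac{2A}{k_0}\Big(\frac1u+u\Big)+o(1/\kappa),\qquad W(D)=\frac A{k_0}\Big(\frac1u+2u-\frac{u^3}3\Big)+o(1/\kappa).\tag{12}$$
In particular, $D$ is regular. Proposition 3.7 gives, for admissible $\tilde x_D$,
$$\min_{s\in D}H_s(\tilde x_D)-\min_{s\notin D}H_s(\tilde x_D)=\Lambda(D)-\beta k+o(1/\kappa)=g_{\rm alg}(k)-\beta(k-k_0)^++o(1/\kappa).\tag{13}$$
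If $k\ge(1+\eta)k_0$, this is negative, so a worst scenario for $\tilde x_D$ lies in $D$. Taking $\tilde x_D$ to be the lexicographically first exact maximizer, we obtain
$$V(S_k)=V(S)\quad\text{for }k\ge(1+\eta)k_0.\tag{14}$$

*Step 2 (the optimal value).* We claim that $V(S)=8A/(3k_0)+o(1/\kappa)$. If $k_0=O(\kappa)$, this follows from (12), (14) and Proposition 3.7(a).

Otherwise, $k_0/\kappa\to\infty$. Then (8) and the choice $k=\lfloor\kappa/\eta\rfloor$ give
$$-o(1/\kappa)\le V(S)\le V(S_k)=A\eta/\kappa+o(1/\kappa).$$
As $\eta$ is arbitrary, the claim follows.

*Step 3 (arbitrary subsets).* Let $D$ be any set of size $k$. Assign the entries of $\mu^{S_k}$ to the elements of $D$ in order of increasing deficit, and call the resulting vector $\mu$. The $j$-th smallest deficit in $D$ is at least $\Delta_{(j)}$. Hence $2A\mu_s+B\Delta_{\bar s}\ge\Lambda(S_k)$ for all $s\in D$.

Lemma 3.6 now gives $V(D)\ge W(S_k)-o(1/\kappa)$, simultaneously for all such $D$. The set $S_k$ attains this bound. By (12) and Step 2,
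$$\min_{|D|=k}V(D)-V(S)=g_{\min}(k)+o(1/\kappa).$$

A set certifies the gap exactly if $V(D)-V(S)\le\log(1+\varepsilon)=\varepsilon+o(1/\kappa)$, and this property passes to supersets. Thus (11) gives the lower bound in (a). It also gives the upper bound if $\varepsilon=\Omega(1/\kappa)$. In the remaining case, $\varepsilon\sqrt N\to0$ and $\bar k=(1+o(1))k_0$, so (14) gives the upper bound.

*Step 4 (the algorithm).* At the initial slab width, all errors in (1) are $o(\varepsilon n^2)$. By (8), $\tilde z\ge cn^2$, and the master solutions are admissible.

If the stopping test fails, the smallest $\mathrm{HV}^s_{\rm LB}$ is at most $\tilde z-c\varepsilon n^2$. By (1), a scenario attaining it lies outside $D$ and has $\mathrm{AA}^s_{\rm LB}<\tilde z$. The algorithm therefore adds such a scenario, and never reduces $w$.

The added scenario minimizes $\mathrm{HV}^s(\tilde x)$ up to $o(n^2/\kappa)$. By Lemma 3.8, its deficit exceeds the smallest one outside $D$ by at most $o(1/\kappa)$. Consider the moment when $|D|=k$.

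- For $j<k$, the $j$-th smallest deficit in $D$ lies between $\Delta_{(j)}$ and $\Delta_{(j+1)}+o(1/\kappa)$.
- The smallest deficit outside $D$ lies between $\Delta_{(k-1)}-o(1/\kappa)$ and $\Delta_{(k+1)}$.

So $D$ is leading. By (1) and (13), the computed gap is $g_{\rm alg}(k)+o(1/\kappa)$, and it is $o(\varepsilon)$ once $k\ge(1+\eta)k_0$. By part (a), the algorithm cannot stop with $k<\eta\kappa$ if $\eta$ is small. Part (b) now follows from (11), with the same two cases as in Step 3. ∎

**Corollary 3.9.** *Under the assumptions of Theorem 3.1(b), whp $k_{\min}\le k_{\rm alg}\le3k_{\min}$, and both numbers are $\Theta(\min\{1/\varepsilon,\sqrt N\})$. Moreover:*

*(a) If $\varepsilon\sqrt N\to0$, both are $(c_0+o(1))\sqrt N$.*

*(b) If $\varepsilon\sqrt N\to\infty$, then $k_{\min}=(A+o(1))/\varepsilon$ and $k_{\rm alg}=(2A+o(1))/\varepsilon$.*

*Proof.* The two regimes correspond to $u\to1$ and $u\to0$. For $0<u\le1$,
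$$\frac{k_0}A\big(g_{\min}(k/2.7)-g_{\rm alg}(k)\big)\ge\frac{0.7}u+2.74u-\frac83-\frac1{59}>0$$
by the inequality of arithmetic and geometric means. Hence $g_{\rm alg}^{-1}(\varepsilon)\le2.7\,g_{\min}^{-1}(\varepsilon)$. ∎

Three remarks clarify the scope of these results.

First, the algorithm chooses its scenarios optimally to first order: by Steps 3 and 4, its subsets give asymptotically the best bound for their size. The extra iterations arise because the candidate $\tilde x$ is overfitted and performs worse outside $D$.

Second, the lower bound concerns subsets of the given scenarios. It does not cover bounds from aggregated or artificial scenarios.

Third, the proof uses the density of the first-stage weights, and we make no claim for rounded weights. The experiments in [1], with $n\le60$, also lie outside the asymptotic regime.

## 4 Conclusion

On the large random selection instances considered here, the number of scenarios needed by hypervolume-based C&CG grows like $\min\{1/\varepsilon,\sqrt N\}$. With a sufficiently fine discretization, the algorithm of Kager and Thielen is within a factor three of every method that certifies its gap by a scenario subset. The remaining factor comes from the first-stage candidates, so these are where an improvement should be sought. The corresponding laws for constant $p$ and for the assignment problem remain open.

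## Appendix A: Items near the decision boundary

*Proof of Lemma 3.5.*

*Step 1 (coordinates).* Choose $a_0\in(20,100)^2$ with $G(a_0)=2t_0>0$. Let $y$ range over the directions of those rays from $a_0$ that meet $[20,100]^2\cap\{G\le t_0\}$. By concavity, $G$ has slope at most $-c$ on such a ray once its value is at most $t_0$.

The points of the ray with $|G|\le t_0$ can thus be written as $a(y,t)$, where $t=G$. They lie in a fixed bounded set, and $\|\partial_ta\|\le C$. In these coordinates, the law of $a$ has the bounded density
$$J(y,t)=\pi(a)\,\|a-a_0\|\,\|\partial_ta\|.$$
It is continuous at $t=0$ unless $a(y,0)$ lies on the boundary of the square. By strict concavity, this excludes at most eight directions. With $v_y=v(a(y,0))$, the coarea formula turns (4) into
$$2A=\int v_yJ(y,0)\,dy.$$

*Step 2 (a good event).* Let $\gamma=\kappa^{-1/4}$, and note that $\|\mu\|^2\le K/\kappa$. Since $\nabla\varphi(b)=\int\lambda1_{\{\lambda\cdot b<\tau^*\}}\,d\nu$, the Lipschitz constant of $a\mapsto Z(a)$ is at most
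$$C\sup_H\Big|\sum_j\mu_j\big(1_H(\xi^j)-\mathbb P(\xi\in H)\big)\Big|,$$
where $H$ ranges over half-planes. Also, for fixed $a$, the variable $Z(a)$ is centered and is a $C\|\mu\|$-Lipschitz function of the Gaussian noise.

By (2) and Gaussian concentration, the following holds with probability $1-O(e^{-c\sqrt\kappa})$. Both $Z$ and $Z'=Z-\mu_s\zeta_s$ are $C\gamma$-Lipschitz, and are bounded by $C\gamma$ on the square and on the set from Step 1. By Cauchy–Schwarz, the complementary event contributes $o(1/\kappa)$ to all expectations below.

On the good event, $x^\mu=x^*$ wherever $|G|>t_0$. On each ray, $t\mapsto t+Z(a(y,t))$ has slope $1+O(\gamma)$. It therefore has a unique zero $-U_y$, and
$$x^\mu-x^*=1_{\{t>-U_y\}}-1_{\{t>0\}},\qquad U_y=(1+O(\gamma))Z_y,\qquad |U_y|\le C\gamma.$$
Here $Z_y=Z(a(y,0))$ has mean zero and variance $\|\mu\|^2v_y$. This description and the boundedness of $J$ prove (a).

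For $|t|\le C\gamma$, the difference $|J(y,t)-J(y,0)|$ is at most a deterministic, uniformly bounded function of $y$ that tends to zero almost everywhere. By dominated convergence, we may replace $J(y,t)$ by $J(y,0)$ in the next step.

*Step 3 (expectations).* Since $\int_{-U_y}^0t\,dt=-U_y^2/2$,
$$\mathbb E[(x^\mu-x^*)G]=-\tfrac12\int\mathbb E[Z_y^2]J(y,0)\,dy+o(1/\kappa).$$
This is (b).

For (c), let $x'=1_{\{G+Z'>0\}}$, with zero $-U'_y$ on the ray. Given $a$, it is independent of $\xi^s$, so $\mathbb E[x'\zeta_s]=0$. Put $\zeta_y=\zeta_s(a(y,0))$. As $\zeta_s$ is $C$-Lipschitz in $a$,
$$U_y-U'_y=\mu_s\big(\zeta_y+O(\gamma)(1+|\zeta_y|)\big).$$
Consequently,
$$\mathbb E[x^\mu\zeta_s]=\mathbb E[(x^\mu-x')\zeta_s]=\mu_s\int\mathbb E[\zeta_y^2]J(y,0)\,dy+o(1/\kappa),$$
which is (c).

The same formula for $U_y-U_y'$ gives $\mathbb E\big[|x^\mu-x'|(1+\|\xi^s\|)\big]=O(1/\kappa)$. For (d), replace $x^\mu$ by $x'$, then $\psi$ by $\bar\psi=\mathbb E[\psi\mid a]$, and then $x'$ by $x^\mu$. The total error is $O(1/\kappa)$. Finally,
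$$\mathbb E[(x^\mu-x^*)\bar\psi]=\int\bar\psi(a(y,0))\,\mathbb E[Z_y]\,J(y,0)\,dy+o(\kappa^{-1/2})=o(\kappa^{-1/2}).$$

For (e), the fourth-moment bound gives $\mathbb P(2|Z|>|G|\mid a)\le C/(\kappa^2G^4)$. Since $G$ has a bounded density on $[-t_0,t_0]$, the expectation is at most
$$C\kappa^{-2}\Big(1+\int_{t/\sqrt\kappa}^\infty z^{-3}\,dz\Big)\le C/(t^2\kappa)+o(1/\kappa).\qquad∎$$

## Appendix B: Reference point

*Proof of Lemma 2.1.* By symmetry, consider the first coordinate. It is a maximum of one contribution per scenario. Fix $s$, write $b=b^s$, and recall that the sum of the $q$ largest of some numbers $t_i$ is $\min_z\{qz+\sum_i(t_i-z)^+\}$.

For the dystopian point, the contribution divided by $n$ is
$$\min_z\big\{zp/n+\hat{\mathbb E}(\max\{a_1,b_1\}-z)^+\big\}.$$
A minimizer is an empirical $(1-p/n)$-quantile, so whp we may restrict $z$ to a fixed bounded interval.

For the smallest ND-including point, sort the items by $b_{i,2}$. By [1, Proposition C.1], the contribution is the maximum over $0\le j\le p$ of
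$$\sum_{i\le j}b_{i,1}+\sum_{i<j}(a_{i,1}-b_{i,1})^++\big(\text{sum of the }p-j\text{ largest }a_{i,1}\text{ with }i>j\big).$$
After division by $n$, this equals, up to $o(1/\kappa)$,
$$\max_{t:\ \hat{\mathbb E}1_{\{b_2\le t\}}\le p/n}\ \min_{z\in[20,100]}\Big\{zp/n+\hat{\mathbb E}\big[(\max\{a_1,b_1\}-z)1_{\{b_2\le t\}}+(a_1-z)^+1_{\{b_2>t\}}\big]\Big\}.$$

In both formulas, (U) allows us to replace averages by expectations at a cost of $o(1/\kappa)$, uniformly in $s$. The upper end of the range of $t$ also moves by $o(1/\kappa)$, because the density of $b_2$ is bounded below near its $\rho$-quantile. This quantile is Lipschitz in the multiplier, and the expectations are Lipschitz in the multiplier and in $t$.

Hence the contribution is $n\big(\chi(m_s)+o(1/\kappa)\big)$ for a deterministic Lipschitz function $\chi$ on $[0.8,1.2]$. Set $r_1=\max\chi$. The multiplier density is bounded below and $N/\kappa\to\infty$, so whp some $m_s$ lies within $o(1/\kappa)$ of a maximizer of $\chi$. Rounding up changes $p^{\rm ref}/n$ by at most $1/n$ per coordinate. ∎
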